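# Half-integer exponents for the classical memory of reset-gated quantum recurrent maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reset-gated quantum recurrent map applies an input-dependent unitary to $n$ qubits at each step and returns them to a reference state with probability $1-f$. This paper asks how many states an input-driven Markov chain needs to reproduce the map's output in expectation, on every input sequence, with error $\varepsilon$ and a readout bounded by $R$. The weights are arbitrary but fixed, the observable has norm at most $1$, and the memory time $\tau=(1-f)^{-1}$ grows. For each $R\ge1$ and all but finitely many $\varepsilon>0$, the answer is $\Theta(\tau^{m/2})$. Here $m$ is the least dimension in which mixtures of hidden-variable models, living on homogeneous spaces of a compact group attached to the map, approximate its reset-free responses within $\varepsilon$. For large $R$, exact simulation is possible, and its exponent is given by smallest orbits in irreducible representations. For almost all weights and a pure reference state, the exponent is $2^n-1$ at every nontrivial positive error. For almost all non-entangling weights, the all-zero reference state, a diagonal observable and large $R$, it is $\frac12\lceil 3k/2\rceil$, where $k$ is the $\varepsilon$-approximate degree of the observable. The bounds persist on finite input alphabets whose step unitaries lie in the group and satisfy a spectral-gap hypothesis.

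**Keywords:** quantum channel, fading memory, probabilistic automaton, homogeneous space, approximate degree, spectral gap

## 1 Introduction

Let $\sigma$ be a density matrix and $0\le f<1$. Repeated use of the replacement channel $\rho\mapsto f\rho+(1-f)\sigma$ keeps a state for $\tau=(1-f)^{-1}$ steps on average. Pawar et al. [14] alternate this channel with a data re-uploading circuit and obtain a recurrent model whose total sensitivity and expected sampling depth are $O(\tau)$. They also observe that, on periodically sampled inputs, its output belongs to a classical trigonometric model.

That observation treats the output as a function of the whole history. A recurrent model sees each input once and must carry forward whatever it will need. Its natural classical competitor is therefore a Markov chain driven by the same inputs, and the question studied here is how large that chain must be.

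The gate has a particular role in this question. It contracts the state space, which leaves room to round the state at random to a finite set without bias. The best chain, however, need not store an approximation of the quantum state. What it should store depends on the observable, the permitted error and the range of the readout.

### 1.1 The map and its classical memories

Put $d=2^n$ and fix scales $\lambda_q>0$ and weights $W_1,\dots,W_L$. Phases do not affect the output, so the weights are taken in $SU(d)$. With $X_q,Z_q$ the Pauli operators on qubit $q$, set
$$G=\sum_{q=1}^n\lambda_qX_q,\qquad S(x)=e^{-ixG/2},\qquad U(x)=W_LS(x)\cdots W_1S(x).$$
A *gate* is a function $\varphi:\mathbb R\to[f_{\min},f_{\max}]\subset[0,1)$. Writing $f_t=\varphi(x_t)$, the map of [14] is
$$\rho_0=\sigma,\qquad \rho_t=U(x_t)\big(f_t\rho_{t-1}+(1-f_t)\sigma\big)U(x_t)^*,\qquad y_T=\operatorname{Tr}(O\rho_T). \tag{1.1}$$
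Throughout, $O$ is self-adjoint and $\|O\|\le1\le R$. Put $\tau_-=(1-f_{\min})^{-1}$ and $\tau_+=(1-f_{\max})^{-1}$. Both equal $\tau$ for a constant gate.

**Definition 1.1.** A *classical memory* of size $N$ and length $T$ consists of an initial law for $s_0\in\{1,\dots,N\}$, stochastic matrices giving the law of $s_t$ from $(t,s_{t-1},x_t)$, and a readout $r:\{1,\dots,N\}\to[-R,R]$. Its output is $\widehat y(x)=\mathbb E\,r(s_T)$. Let $N(\varphi;\varepsilon,R)$ be the least $N$ such that, for every $T$, some memory of size $N$ satisfies
$$\sup_{x\in\mathbb R^T}|\widehat y(x)-y_T(x)|\le\varepsilon .$$
The map *has exponent* $\omega$ at $(\varepsilon,R)$ if there are $c,C>0$ such that, for all gates,
$$c\,\tau_-^{\,\omega}\le N(\varphi;\varepsilon,R)\le C\,\tau_+^{\,\omega}.$$

When $R=1$ and $O^2=I$, such a memory samples the measurement outcome within total variation $\varepsilon/2$. When $\varepsilon=0$, it is a bounded unbiased estimator of $y_T$.

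### 1.2 Results

Let $W=U(0)$, and let $H\subset SU(d)$ be the closed group generated by the matrices $W^jU(x)W^{-j-1}$, for $j\in\mathbb Z$ and $x\in\mathbb R$. It is connected and normalised by $W$. The *reset-free responses* are the functions
$$g_j(h)=\operatorname{Tr}(O\,h\sigma_jh^*),\qquad \sigma_j=W^j\sigma W^{-j}\qquad(h\in H,\ j\ge0).$$

A *homogeneous model* is a continuous $F:H\to[-1,1]$ with $F(hk)=F(h)$ for all $k$ in a closed subgroup $K$. It describes a hidden variable in $H/K$ that is moved by the group and then read out. Let $\mathcal C_m$ be the convex hull of all such models with $\dim H/K\le m$. Using the supremum norm, set
$$e_m(R)=\sup_{j\ge1}\operatorname{dist}(g_j,R\,\mathcal C_m). \tag{1.2}$$
These numbers do not involve the gate, and $e_0(R)\ge e_1(R)\ge\dots\ge e_{\dim H}(R)=0$.

Theorem 5.1 is the main result. For every choice of weights, reference state and observable,
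$$e_m(R)<\varepsilon<e_{m-1}(R)\quad\Longrightarrow\quad\text{the map has exponent } m/2\text{ at }(\varepsilon,R),$$
where $e_{-1}=\infty$. The exponent is thus a staircase in $\varepsilon$ with half-integer heights. Theorem 5.2 treats $\varepsilon=0$ for large $R$.

Section 6 evaluates the exponent in two families. For almost all weights and pure $\sigma$, there is a single step, of height $d-1$ (Corollary 6.2). For almost all non-entangling weights, $\sigma=|0\rangle\langle0|^{\otimes n}$, diagonal $O$ and large $R$, the staircase is determined by the approximate degree of $O$ (Theorem 6.3). In the latter family, parity has exponent $\frac12\lceil3n/2\rceil$ even at $R=1$, for $0<\varepsilon<1$, whereas storing the Bloch vectors would give exponent $n$. Theorem 7.1 extends the bounds to finite alphabets with a spectral gap, when $W\in H$.

### 1.3 Relation to earlier work

*Classical substitutes for quantum memory.* Galvão and Hardy [9] showed that replacing a sequentially driven qubit can require arbitrarily many bits. Montina [12] showed that a Markovian hidden-variable theory of all states, unitaries and measurements in dimension $d$ needs $2d-2$ continuous variables. Corollary 6.2 is a finite-state, error-tolerant counterpart of that count. Theorem 5.1 identifies the dimension that replaces $2d-2$ for an arbitrary map and tolerance. Memory separations for recurrent networks based on contextuality appear in [1].

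*Finite-state bounds.* Chen and Wu [8] and Chen [7] obtain worst-case costs of order $d^2$ for simulating quantum automata when only a strict-cutpoint language must be preserved. The numerical output may then be damped exponentially in the input length. Chen also decomposes the output into irreducible representations to compute its Hankel rank. Theorem 5.2 uses the same decomposition but a different invariant.

Kam et al. [11] bound the size of exact, time-independent hidden Markov models through the eigenvalues of stochastic matrices. By their equation (26), a mode of lifetime $\tau$ certifies at most $O(\sqrt\tau)$ states in this way. The lower bounds below exploit the freedom to choose inputs, reach arbitrarily high powers of $\tau$, and allow errors and time-dependent transitions.

*Methods.* The renewal formula is taken from [14]. Invariant polytopes are standard in positive realisation theory [2], and a polygon version for dephased phase gates appears in [16, Lemma E.2]. Lemma 3.1 adapts the usual second-order estimate for approximation by polytopes [6]. The scale $N^{-2/m}$ is familiar from quantisation [10], and comparing entropies after Gaussian smoothing follows an idea used in [15]. Lemma 2.1 adapts the argument of [4, §2.2].

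The classification by the distances (1.2), its sharpness up to constant factors, and the connection with approximate degree appear to be new.

**Remark 1.2 (Scope).** The resource counted is the number of states carried between steps. Transition probabilities are arbitrary reals and the cost of computing them is ignored. Constants may depend on the map, including $n$, and on $\varepsilon$ and $R$, but not on the gate or on $T$. No claim is made about growth in $n$ at fixed $\tau$.

## 2 Preliminaries

For a fixed length $T$, put $h_t=W^{T-t}U(x_t)W^{-(T-t+1)}\in H$. Then $U(x_T)\cdots U(x_k)=h_T\cdots h_kW^{T-k+1}$. Unrolling (1.1), as in [14, Proposition 3.2], gives
$$y_T=\sum_{k=1}^Tw_k\,g_{T-k+1}(h_T\cdots h_k), \tag{2.1}$$
where $w_1=f_2\cdots f_T$ and $w_k=(1-f_k)f_{k+1}\cdots f_T$ for $k\ge2$. These weights sum to $1$, and $w_1\ge1-T/\tau_-$. Hence
$$|y_T-g_T(h_T\cdots h_1)|\le 2T/\tau_-. \tag{2.2}$$
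Right translations preserve $\mathcal C_m$, since they conjugate $K$. Therefore
$$e_m(R)=\operatorname{dist}(g_0,R\,\mathcal C_m)\qquad\text{if }W\in H. \tag{2.3}$$

Representations are finite-dimensional, real and orthogonal. A *coefficient* is a function $h\mapsto\langle a,hv\rangle$. Integrals over groups use Haar probability measure. For a nonnegative coefficient $\kappa$ of integral $1$, put
$$A_\kappa F(h)=\int\kappa(u)F(uh)\,du.$$
Then $A_\kappa\mathcal C_m\subset\mathcal C_m$. If $F$ is right $K$-invariant, then $A_\kappa F$ is a coefficient $\langle a,hv\rangle$ with $v$ fixed by $K$. By the Peter–Weyl theorem, $\kappa$ can be chosen so that $A_\kappa F$ is uniformly close to $F$ for any finite list of continuous functions $F$.

**Lemma 2.1.** *There is $\ell$ such that, for every $p\ge\ell$, the matrices $U(x_p)\cdots U(x_1)W^{-p}$ are dense in $H$. Consequently, so are the products of any $p$ consecutive $h_t$ as the inputs vary.*

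*Proof.* Let $E_p\subset H$ be the closure of the first set. Then
$$I\in E_p,\qquad E_{p+q}=E_p\cdot W^pE_qW^{-p}. \tag{2.4}$$
The closure of $S(\mathbb R)$ is a torus $\mathbb T$, and $E_p$ is a polynomial image of $\mathbb T^p$. Compact matrix groups are real algebraic, so $E_p$ is semialgebraic and its real Zariski closure $\mathcal Z_p$ lies in $H$. Moreover $\mathcal Z_p$ is irreducible, because analytic functions on $\mathbb T^p$ form an integral domain. The increasing sequence $\mathcal Z_p$ therefore equals a fixed set $\mathcal Z$ for all $p\ge p_0$.

By (2.4), $\mathcal Z\cdot W^p\mathcal ZW^{-p}\subset\mathcal Z$ for $p\ge p_0$. Irreducibility and equality of dimensions give $W^p\mathcal ZW^{-p}=\mathcal Z$ for these $p$. Thus $W$ normalises $\mathcal Z$, and $\mathcal Z\mathcal Z\subset\mathcal Z$. A closed subsemigroup of a compact group is a group, and $\mathcal Z$ contains the generators of $H$. Hence $\mathcal Z=H$.

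A semialgebraic set has the dimension of its Zariski closure [3, §2.8]. So $E_{p_0}$ contains a ball of $H$, of radius $\theta>0$, in the bi-invariant Riemannian metric induced by the Hilbert–Schmidt product. Conjugation by $W$ is an isometry, and radii add when balls are multiplied. By (2.4), $E_{qp_0}=H$ once $q\theta$ exceeds the diameter. The last assertion follows by conjugating with a power of $W$. □

**Lemma 2.2.** *Let $D$ be a compact subset of a representation $V$, with $\dim Hz>m$ for all $z\in D$. There is $C$ such that, for all $z\in D$, $w\in V$ and $\theta>0$, the set $\{h:|hz-w|\le\theta\}$ has Haar measure at most $C\theta^{m+1}$.*

*Proof.* Fix $(h_0,z_0)\in H\times D$. The map $h\mapsto hz_0$ has rank at least $m+1$. Choose coordinates $h(p,q)$ near $h_0$, with $p\in\mathbb R^{m+1}$, in which its derivative in $p$ is injective. By continuity of that derivative,
$$|h(p,q)z-h(p',q)z|\ge c|p-p'|$$
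on a small coordinate box, for all $z$ near $z_0$. Fubini's theorem gives the bound on this box. Finitely many such neighbourhoods cover $H\times D$. □

## 3 Classical memories from invariant polytopes

In this section $M=-M$ is a finite union of $H$-orbits of dimension at most $m$ in a representation.

**Lemma 3.1.** *For $0<\delta\le1$ there is $\Sigma\subset M$ with $|\Sigma|\le C\delta^{-m/2}$ and $(1-\delta)\operatorname{conv}M\subset\operatorname{conv}\Sigma$.*

*Proof.* On the span of $M$, the function $\|a\|_M=\max_{z\in M}\langle a,z\rangle$ is a norm, so $|a|\le C_1\|a\|_M$. For $\theta\le1$, let $\Sigma$ consist of a $\theta$-net of each orbit in its Riemannian distance, with $|\Sigma|=O(\theta^{-m})$.

At a maximiser of $\langle a,\cdot\rangle$, the derivative along the orbit vanishes. Unit-speed geodesics of a compact orbit have bounded acceleration in the ambient space. Hence a nearest net point $s$ satisfies
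$$\langle a,s\rangle\ge\|a\|_M-C_2\theta^2|a|\ge(1-C_1C_2\theta^2)\|a\|_M.$$
Take $\theta$ to be a small multiple of $\sqrt\delta$ and compare support functions. □

**Proposition 3.2 (Unbiased rounding).** *Suppose $|\langle a,z\rangle|\le R$ on $M$, and let $g'_j(h)=\langle a,hb_j\rangle$ with $b_j\in\operatorname{conv}M$. For $0<\eta<1$ and every $T$, there is a memory of size at most $C(\tau_+/\eta)^{m/2}$, with readout in $[-R,R]$, such that*
$$\widehat y=(1-\eta)\sum_{k=1}^Tw_k\,g'_{T-k+1}(h_T\cdots h_k).$$

*Proof.* The state space is the set $\Sigma$ of Lemma 3.1 with $\delta=\eta/\tau_+$, and $r(s)=\langle a,s\rangle$. Draw $s_1\in\Sigma$ with mean $(1-\eta)h_1b_T$. For $t\ge2$, draw $s_t\in\Sigma$ with conditional mean
$$h_t\big(f_ts_{t-1}+(1-f_t)(1-\eta)b_{T-t+1}\big).$$
These means lie in $(1-\eta)\operatorname{conv}M$ and $(1-\eta(1-f_t))\operatorname{conv}M$ respectively. Both sets are contained in $\operatorname{conv}\Sigma$, so the draws are possible. Taking expectations and unrolling the recursion gives the formula. □

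**Remark 3.3.** If $W\in H$, one can use $U(x_t)$ in place of $h_t$, a single vector $b$ representing the approximation to $g_0$, and an initial law of mean $(1-\eta)b$. The upper bounds below are then attained by one chain that depends on neither $t$ nor $T$.

## 4 Entropy production

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent and identically distributed in $H$. Assume a *spectral gap*: for some $\gamma>0$,
$$\big\|\mathbb E\,F(\zeta^{-1}\cdot)\big\|_2^2\le(1-\gamma)\|F\|_2^2\qquad\text{for all }F\in L^2(H)\text{ with }\textstyle\int F=0. \tag{4.1}$$
Haar measure satisfies this with $\gamma=1$. By Peter–Weyl, (4.1) implies that the law of $u_t=\zeta_t\cdots\zeta_1$ tends weakly to Haar measure.

In this section a memory reads $\zeta_t$ at step $t$, with transitions measurable in $\zeta_t$. Given $s_t$, the product $u_t$ is independent of all later inputs and states. For a unit vector $v$ in a representation $V$, put
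$$\mu_t=\mathbb E[u_tv\mid s_t],\qquad\mu_0=v.$$
The next lemma shows that a small memory cannot keep these conditional means on large orbits for long.

**Lemma 4.1.** *Let $D$ be as in Lemma 2.2 and let $\beta>0$. There is $c>0$ such that, for every $B$, any memory of size $N$ with $\mathbb P(\mu_t\in D)\ge\beta$ for all $0\le t<B$ satisfies $N\ge cB^{(m+1)/2}$.*

*Proof.* Put $\nu_t=\zeta_{t+1}\mu_t$. Conditional independence gives $\mathbb E[\nu_t\mid s_{t+1}]=\mu_{t+1}$. Therefore
$$\Delta_t:=\mathbb E|\nu_t-\mu_{t+1}|^2=\mathbb E|\mu_t|^2-\mathbb E|\mu_{t+1}|^2,\qquad\sum_{t<B}\Delta_t\le1. \tag{4.2}$$
Let $\xi$ be an independent standard Gaussian vector in $V$, and let $\theta>0$. For a bounded random vector $Y$, let $\mathcal E(Y)$ be the differential entropy of $Y+\theta\xi$ minus that of $\theta\xi$, in nats. This is the mutual information between $Y$ and $Y+\theta\xi$. Hence $\mathcal E(\mu_0)=0$ and $\mathcal E(\mu_B)\le\log N$.

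*Step 1: entropy removed by the memory.* Let $e^{-\Psi}$ be the density of $\mu_{t+1}+\theta\xi$. The function $\Psi(z)-|z|^2/(2\theta^2)$ is minus the logarithm of a sum of exponentials of affine functions, so it is concave. Thus
$$\Psi(z+w)\le\Psi(z)+\langle\nabla\Psi(z),w\rangle+\frac{|w|^2}{2\theta^2}.$$
Take $z=\mu_{t+1}+\theta\xi$ and $w=\nu_t-\mu_{t+1}$. The linear term has mean zero because $\mathbb E[w\mid s_{t+1},\xi]=0$. By Gibbs' inequality, the entropy of $\nu_t+\theta\xi$ is at most $\mathbb E\Psi(\nu_t+\theta\xi)$. It follows that
$$\mathcal E(\nu_t)\le\mathcal E(\mu_{t+1})+\frac{\Delta_t}{2\theta^2}. \tag{4.3}$$

*Step 2: entropy added by the input.* Let $p$ be the density of $\mu_t+\theta\xi$. Put $q=\sqrt p$, $q_\zeta=q(\zeta^{-1}\cdot)$ and $\bar q(z)=\int q(hz)\,dh$. Since $\xi$ is rotation invariant, $\nu_t+\theta\xi$ has density $p'=\mathbb E\,q_\zeta^2$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. Hence, with norms in $L^2(V)$,
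$$\begin{aligned}
\mathcal E(\nu_t)-\mathcal E(\mu_t)&=\mathbb E\,\mathrm{KL}(q_\zeta^2\,\|\,p')\ \ge\ \mathbb E\|q_\zeta-\sqrt{p'}\|^2\\
&\ge1-\|\mathbb E\,q_\zeta\|^2\ \ge\ \gamma\|q-\bar q\|^2 .
\end{aligned}$$
The second inequality holds because the mean minimises mean squared distance. For the third, apply (4.1) to $h\mapsto(q-\bar q)(hz)$ and integrate over $z$.

Let $\Omega$ be the union of the balls of radius $\theta\sqrt{2\dim V}$ about those values of $\mu_t$ that lie in $D$. There are at most $N$ balls. Markov's inequality for $|\xi|^2$ gives $\int_\Omega q^2\ge\beta/2$. The function $\bar q$ is invariant and has norm at most $1$, so Lemma 2.2, applied to the centres, gives
$$\int_\Omega\bar q^{\,2}=\int_V\bar q(z)^2\int_H\mathbf 1_\Omega(hz)\,dh\,dz\le C_1N\theta^{m+1}.$$
Choose $\theta$ so that the right side equals $\beta/8$. Since $(q-\bar q)^2\ge\frac12q^2-\bar q^{\,2}$,
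$$\mathcal E(\nu_t)-\mathcal E(\mu_t)\ge\gamma\beta/8. \tag{4.4}$$

*Step 3: summation.* Combining (4.2)–(4.4) yields
$$\frac{\gamma\beta B}{8}\le\log N+\frac1{2\theta^2}\le C_2N^{2/(m+1)}.\qquad\square$$

A conditional mean near a small orbit is nearly fixed by a large subgroup. The following proof shows that, from such a time on, the memory performs essentially no better than a mixture of homogeneous models.

**Proposition 4.2.** *Let $g\in C(H)$ satisfy $\operatorname{dist}(g,R\,\mathcal C_m)>\varepsilon\ge0$. There is $c>0$ such that, for every $B$, any memory of size $N$ with readout in $[-R,R]$ and*
$$\big|\mathbb E[r(s_B)\mid\zeta_1,\dots,\zeta_B]-g(u_B)\big|\le\varepsilon\quad\text{almost surely}$$
*satisfies $N\ge cB^{(m+1)/2}$.*

*Proof. Step 1: a test function.* By the Hahn–Banach theorem, there is a signed measure $\pi$ of total variation at most $1$ with
$$\int g\,d\pi>\varepsilon+R\sup_{F\in\mathcal C_m}\int F\,d\pi.$$
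Put $\chi(h)=\int\kappa(hw^{-1})\,d\pi(w)$. Then $\chi$ is a coefficient, $\|\chi\|_1\le1$, and $\int F\chi=\int A_\kappa F\,d\pi$ for continuous $F$. Choosing $A_\kappa g$ close enough to $g$ gives, for some $\beta>0$,
$$\int g\chi=\varepsilon+Rb+3\beta,\qquad b:=\sup_{F\in\mathcal C_m}\int F\chi\ \ge0. \tag{4.5}$$
Write $\chi(h)=\langle a,hv\rangle$ with $|v|=1$, and use this $v\in V$ to define $\mu_t$.

*Step 2: vectors near small orbits.* The seminorm $\|z\|_*=\int|\langle a,hz\rangle|\,dh$ is $H$-invariant, is bounded by $|a||z|$, and is at most $1$ on $\operatorname{conv}(Hv)$.

Let $K$ be a closed subgroup with $\dim H/K\le m$, and let $P_K$ be the orthogonal projection onto its fixed vectors. The function $\langle a,hP_Kv\rangle$ is the right $K$-average of $\chi$. Its $L^1$ norm is the supremum of $\int F\chi$ over right $K$-invariant models $F$, so $\|P_Kv\|_*\le b$. Since $P_Kuv=uP_{u^{-1}Ku}v$, convexity gives $\|P_Kz\|_*\le b$ for all $z\in\operatorname{conv}(Hv)$.

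Put $\delta=\beta/(R|a|)$. Let $D$ be the compact set of $z\in\operatorname{conv}(Hv)$ at distance at least $\delta$ from $\{z':\dim Hz'\le m\}$. If $z\in\operatorname{conv}(Hv)\setminus D$, take $K$ to be the stabiliser of such a $z'$ within $\delta$ of $z$. Then $|z-P_Kz|\le\delta$, so $\|z\|_*\le b+\beta/R$. Consequently
$$R\,\mathbb E\|\mu_t\|_*\le Rb+\beta+R\,\mathbb P(\mu_t\in D). \tag{4.6}$$

*Step 3: the correlation.* Let $t\le B/2$ and $w=\zeta_B\cdots\zeta_{t+1}$. By conditional independence,
$$\mathbb E[r(s_B)\chi(u_B)]=\mathbb E[r(s_B)\langle a,w\mu_t\rangle]\le R\,\mathbb E|\langle a,w\mu_t\rangle|=R\,\mathbb E\|\mu_t\|_*+o(1)$$
as $B\to\infty$. The error is uniform in $t$ and in the memory. Indeed, $w$ is independent of $\mu_t$, its law tends to Haar measure, and the functions $h\mapsto|\langle a,hz\rangle|$ with $|z|\le1$ are equicontinuous.

On the other hand, the hypothesis and (4.5) give
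$$\mathbb E[r(s_B)\chi(u_B)]\ge\mathbb E[g(u_B)\chi(u_B)]-\varepsilon\,\mathbb E|\chi(u_B)|\ge Rb+3\beta-o(1).$$
With (4.6), this shows that $\mathbb P(\mu_t\in D)\ge\beta/R$ for all $t\le B/2$, once $B$ is large. Lemma 4.1 now applies. The remaining values of $B$ are covered by decreasing $c$. □

## 5 The memory exponent

**Theorem 5.1 (Staircase law).** *Fix a map (1.1), $R\ge1$, $\varepsilon\ge0$ and an integer $m\ge0$. There are $c,C>0$ such that, for every gate:*

*(i) if $\varepsilon>e_m(R)$, then $N(\varphi;\varepsilon,R)\le C\tau_+^{m/2}$;*

*(ii) if $\varepsilon<e_m(R)$, then $N(\varphi;\varepsilon,R)\ge c\,\tau_-^{(m+1)/2}$.*

*In particular, if $\varepsilon$ is none of the finitely many numbers $e_m(R)$, the map has exponent $\frac12\min\{m:e_m(R)<\varepsilon\}$ at $(\varepsilon,R)$.*

*Proof.* (i) Choose $0<\beta<1$ with $e_m(R)+3\beta\le\varepsilon$. The $g_j$ form a bounded subset of a finite-dimensional space. Hence there are finitely many homogeneous models $F_i$, of dimension at most $m$, such that every $g_j$ is within $e_m(R)+\beta$ of $R\operatorname{conv}\{F_i\}$.

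Applying a suitable $A_\kappa$, at a further cost $\beta$, makes each model a coefficient $\langle a_i,hv_i\rangle$ of a representation $V_i$, with $\dim Hv_i\le m$. In $\bigoplus V_i$, take $M=\bigcup_i\pm Hv_i$ and $a=R\sum_i a_i$. Then $|\langle a,\cdot\rangle|\le R$ on $M$, and each $g_j$ is within $e_m(R)+2\beta$ of $\langle a,hb_j\rangle$ for some $b_j\in\operatorname{conv}M$. Apply Proposition 3.2 with $\eta=\beta/R$. Since (2.1) is a convex combination, the total error is at most $e_m(R)+3\beta$.

(ii) Choose $j$ and $\beta>0$ with $\operatorname{dist}(g_j,R\,\mathcal C_m)>\varepsilon+3\beta$. The powers of $W$ return to any neighbourhood of $W^j$ with bounded gaps. So, for large $\tau_-$, there is an integer $T\in[\beta\tau_-/4,\beta\tau_-/2]$ with $\|g_T-g_j\|_\infty\le\beta$. By (2.2), for all inputs,
$$|y_T-g_j(h_T\cdots h_1)|\le2\beta.$$

Divide the $T$ steps into $B=\lfloor T/\ell\rfloor$ blocks of length at least $\ell$, and let $\zeta_1,\dots,\zeta_B$ be independent Haar elements. By Lemma 2.1, the inputs in block $i$ can be chosen from a finite list, as a measurable function of $\zeta_i$, so that the block product is uniformly as close to $\zeta_i$ as desired. Choose them so that $|g_j(h_T\cdots h_1)-g_j(u_B)|\le\beta$.

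A memory with error $\varepsilon$, observed at the ends of the blocks, now satisfies the hypothesis of Proposition 4.2 for $g_j$ with error $\varepsilon+3\beta$. Since $B$ is of order $\tau_-$, the bound follows. Bounded values of $\tau_-$ are covered by decreasing $c$. □

Call an irreducible representation of $H$ *visible* if some $g_j$, $j\ge1$, fails to be orthogonal in $L^2(H)$ to all its coefficients. Put
$$m_*=\max_{V\text{ visible}}\ \min_{0\ne v\in V}\dim Hv, \tag{5.1}$$
with $m_*=0$ if no representation is visible.

**Theorem 5.2 (Exact simulation).** *For every map (1.1) there are $R_0\ge1$ and $\varepsilon_0>0$ such that the map has exponent $m_*/2$ whenever $R\ge R_0$ and $0\le\varepsilon<\varepsilon_0$.*

*Proof.* Decompose the Hermitian matrices into orthogonal irreducible subspaces under conjugation by $H$. Let $P$ project onto the sum of the visible ones. Coefficients of inequivalent irreducibles are orthogonal, so $g_j(h)=\operatorname{Tr}(O\,h(P\sigma_j)h^*)$.

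In each visible summand choose $v_i\ne0$ with $\dim Hv_i\le m_*$. The set $M=\bigcup_i\pm Hv_i$ spans the range of $P$. After scaling the $v_i$, its convex hull therefore contains every $P\sigma_j$. Apply Proposition 3.2 with $a=PO$, $b_j=P\sigma_j$ and $\eta=\frac12$, and double the readout. This gives an exact memory of size $O(\tau_+^{m_*/2})$, with a readout bound $R_0$ independent of the gate and of $T$.

The lower bound is trivial if $m_*=0$. Otherwise let $V$ attain the maximum in (5.1). A closed subgroup $K$ of codimension less than $m_*$ fixes no nonzero vector of $V$. Averaging over $K$ shows that right $K$-invariant functions are orthogonal to all coefficients of $V$. Some $g_j$ is not, so $e_{m_*-1}(R)\ge\varepsilon_0$ for some $\varepsilon_0>0$ independent of $R$. Apply Theorem 5.1(ii). □

**Remark 5.3.** If all weights are the identity, $H$ is a torus and its real irreducible representations have dimension at most $2$. Then $m_*\le1$. For large $R$, $O(\sqrt{\tau_+})$ states suffice for exact simulation, for each fixed number of qubits and choice of encoding scales.

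## 6 Generic and non-entangling weights

**Lemma 6.1.** *Fix $n$, $L$ and $\lambda$. For almost all weights in $SU(d)$, one has $H=SU(d)$. For almost all weights in $SU(2)^{\otimes n}$, one has $H=SU(2)^{\otimes n}$. In both cases $W\in H$.*

*Proof.* The Lie algebra of $H$ contains $W^jU'(0)W^{-j-1}$ for all $j$. Determinants formed from iterated brackets of these matrices are analytic in the weights. It therefore suffices to find one choice, in each family, for which they generate the full Lie algebra. Take $W_1=\dots=W_{L-1}=I$. The matrices are then nonzero multiples of the conjugates $iW^jGW^{-j}$.

In the first family, choose $W$ so that the ratios of its eigenvalues, over ordered pairs of different indices, are distinct. Choose its eigenbasis so that the non-scalar matrix $G$ has no zero off-diagonal entry. By the Vandermonde determinant, the complex span of the conjugates contains every off-diagonal matrix unit, and these generate $\mathfrak{sl}_d$.

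In the second family, take $W=\prod_qe^{-i\theta_qZ_q/2}$ with the $2n$ numbers $e^{\pm i\theta_q}$ distinct. The span then contains the raising and lowering operators of each qubit. □

**Corollary 6.2 (Generic weights).** *Suppose $H=SU(d)$ and $\sigma$ is pure. Let $\varepsilon_O$ be half the difference between the extreme eigenvalues of $O$. For $0\le\varepsilon<\varepsilon_O$, the map has exponent $d-1$, provided that $\varepsilon>0$ or $R>1$. For $\varepsilon\ge\varepsilon_O$, one state suffices.*

*Proof.* The last assertion follows from a constant readout. For the upper bound, apply Proposition 3.2 with $M=\{\pm\psi\psi^*:|\psi|=1\}$, which has dimension $2d-2$, and with $a=O$, $b_j=\sigma_j$. If $\varepsilon>0$, take $\eta=\varepsilon$. Otherwise take $\eta=1-1/R$ and multiply the readout by $R$.

For the lower bound, it is first shown that a closed subgroup $K$ that is not transitive on $\mathbb{CP}^{d-1}$ has codimension at least $2d-2$. No orbit of $K$ is open, because an open orbit would also be closed. Hence for each unit $\psi$ there is a nonzero $\psi'\perp\psi$ such that $A=\psi'\psi^*-\psi\psi'^*$ is orthogonal to the Lie algebra $\mathfrak k$. The pairs $([\psi],A)$ of this kind form a semialgebraic set of dimension at least $(2d-2)+1$. Given $A$, the vector $\psi$ lies in its two-dimensional range and satisfies $\psi^*A\psi=0$, which confines $[\psi]$ to a circle. Thus $\dim\mathfrak k^\perp\ge2d-2$.

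Let $K_\sigma$ be the stabiliser of $\sigma$. If $\dim H/K<2d-2$, transitivity gives $K_\sigma K=H$. The product of independent Haar elements of $K_\sigma$ and $K$ is then Haar in $H$, by uniqueness of the invariant probability measure for the transitive action of $K_\sigma\times K$.

Right averaging over $K_\sigma$ therefore sends every member of $\mathcal C_{2d-3}$ to a constant. It fixes $g_0$ and does not increase the supremum norm. The distance from $g_0$ to the constants is $\varepsilon_O$, so $e_{2d-3}(R)\ge\varepsilon_O$ by (2.3). Apply Theorem 5.1(ii). □

For three qubits with a pure reference state and $O=Z_1$, almost every choice of weights thus requires $\Theta(\tau^7)$ states at each error in $(0,1)$.

For $p:\{\pm1\}^n\to[-1,1]$, the *approximate degree* $\deg_\varepsilon p$ is the least degree of a real polynomial within $\varepsilon$ of $p$ at every point of the cube.

**Theorem 6.3 (Non-entangling weights).** *Suppose $W\in H=SU(2)^{\otimes n}$, $\sigma=|0\rangle\langle0|^{\otimes n}$ and $O=p(Z_1,\dots,Z_n)$.*

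*(i) There is $R_0$ such that, for all $R\ge R_0$ and $\varepsilon\ge0$, the map has exponent*
$$\tfrac12\big\lceil\tfrac32\deg_\varepsilon p\big\rceil .$$
*The corresponding lower bound holds for every $R\ge1$.*

*(ii) If $O=Z_1\cdots Z_n$, the exponent is $\frac12\lceil3n/2\rceil$ for all $R\ge1$ and $0<\varepsilon<1$.*

*(iii) If $O=2\sigma-I$ and $\varepsilon=\frac13$, the exponent in (i) is $\Theta(\sqrt n)$, whereas $N(\varphi;\frac13,1)\ge c\,\tau_-^{n/2}$.*

*Proof. Subgroups.* Let $\mathfrak k\subset\mathfrak{su}(2)^k$ be a subalgebra containing none of the $k$ summands. It is the sum of its centre and, say, $s$ simple ideals. A simple ideal projects onto each summand either trivially or isomorphically. It thus has dimension $3$, and its support contains at least two summands.

Since $\mathfrak{su}(2)$ has trivial centre, these supports are disjoint and the centre of $\mathfrak k$ vanishes on them. On each remaining summand the centre has an image of dimension at most $1$. Hence
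$$\dim\mathfrak k\le3s+(k-2s)\le3k/2,$$
and $\mathfrak k$ has codimension at least $3k/2$.

Now let $\dim H/K\le m$, and factor out the summands contained in the Lie algebra of $K$. The estimate shows that at most $\lfloor2m/3\rfloor$ summands remain. So every homogeneous model of dimension at most $m$ depends on at most $\lfloor2m/3\rfloor$ tensor factors of $h$.

Restrict each factor to $\{I,iX\}$, identified with $\{1,-1\}$. Then $g_0$ restricts to $p$. Each member of $\mathcal C_m$ restricts to a convex combination of $[-1,1]$-valued functions, each depending on at most $\lfloor2m/3\rfloor$ variables.

(i) Put $k=\deg_\varepsilon p$. If $k=0$, one state suffices. Otherwise take $m=\lceil3k/2\rceil-1$, so that $\lfloor2m/3\rfloor<k$. By the restriction just described, $e_m(R)$ is at least the distance from $p$ to the polynomials of degree less than $k$. That distance exceeds $\varepsilon$, and Theorem 5.1(ii) gives the lower bound.

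For the upper bound, let $p'$ be a best approximation of degree at most $k$. Then $|p'|\le2$, and replacing $O$ by $p'(Z_1,\dots,Z_n)$ changes the output by at most $\varepsilon$. The representations visible for this observable are among the tensor products of Bloch spaces $\mathbb R^3$ over $j\le k$ qubits.

The identity tensor in $\mathbb R^3\otimes\mathbb R^3$ has orbit $SO(3)$, of dimension $3$. Pair the qubits and, if $j$ is odd, use a unit vector for the last one. The resulting tensor has an orbit of dimension at most $\lceil3j/2\rceil$. Apply Theorem 5.2 to $p'/2$ and double the readout. Only finitely many values of $k$ occur, so one $R_0$ serves for all $\varepsilon$.

(ii) Let $Q_q\in SO(3)$ be the Bloch rotation of the $q$-th factor of $h$, and put $e=(0,0,1)^\top$. Then $g_0=\prod_qe^\top Q_qe$. With $J=\operatorname{diag}(-1,-1,1)$ one has $ee^\top=\frac12(I+J)$, so
$$(e^\top Q_1e)(e^\top Q_2e)=\tfrac12\,e^\top Q_1Q_2^\top e+\tfrac12\,e^\top Q_1JQ_2^\top e. \tag{6.1}$$
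The right side is the average of two homogeneous models of dimension $3$. Multiplying over pairs gives $g_0\in\mathcal C_{\lceil3n/2\rceil}$, and Theorem 5.1(i) applies. Parity is orthogonal to all polynomials of lower degree, so $\deg_\varepsilon p=n$ for $\varepsilon<1$. The lower bound follows from (i).

(iii) Here $p$ is the $\pm1$-valued AND function, whose approximate degree is $\Theta(\sqrt n)$ by Nisan and Szegedy [13]. Flipping a uniformly chosen coordinate of $(1,\dots,1)$ changes $p$ by $2$. It changes a convex combination of $[-1,1]$-valued functions of $k$ variables by at most $2k/n$ on average. Hence
$$e_m(1)\ge1-\lfloor2m/3\rfloor/n.$$
For $m=n-1$ this exceeds $\frac13$, and Theorem 5.1(ii) applies. □

Identity (6.1) describes what an order-optimal memory stores. For two qubits that never interact, it keeps one relative rotation and uses $\Theta(\tau^{3/2})$ states. Rounding both Bloch vectors would use order $\tau^2$. Part (iii) shows that the range of the readout can change the exponent itself.

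## 7 Inputs on a grid

The proof of Theorem 5.1(ii) chooses inputs with high precision. Because Proposition 4.2 needs only (4.1), a fixed alphabet can be equally demanding.

The following form of the theorem of Bourgain and Gamburd [5] is used. If a finite set $Q\subset SU(d)$ has algebraic entries and generates a dense subgroup, then there is $c>0$ such that $\max_{u\in Q}\|F(u\,\cdot)-F\|_2\ge c\|F\|_2$ for all mean-zero $F\in L^2(SU(d))$.

**Theorem 7.1 (Finite alphabets).** *Suppose $W\in H$, and let $\mathcal A\subset\mathbb R$ be finite. Suppose that, for some $k$, the product $\zeta=U(x_k)\cdots U(x_1)$ with independent uniform letters in $\mathcal A$ satisfies (4.1). Then Theorems 5.1 and 5.2 remain true, with the same $e_m(R)$ and $m_*$, when inputs are restricted to $\mathcal A$.*

*The hypotheses hold, with $H=SU(d)$, whenever the matrices $U(x)$, $x\in\mathcal A$, have algebraic entries and generate a dense subgroup of $SU(d)$.*

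*Proof.* Restricting the inputs preserves upper bounds. If $\varepsilon<e_m(R)$, use (2.3) to choose $\beta>0$ with $\operatorname{dist}(g_0,R\,\mathcal C_m)>\varepsilon+\beta$. Put $B=\lfloor\beta\tau_-/(2k)\rfloor$ and $T=kB$. By (2.2), $|y_T-g_0(u_B)|\le\beta$. Proposition 4.2 gives Theorem 5.1(ii), and with it the lower bound of Theorem 5.2.

For the last assertion, note that each $U(x)$ normalises $H$ and is congruent to $W$ modulo $H$. By density, $H$ is normal in $SU(d)$ with abelian quotient. Hence $H=SU(d)$.

Let $\Gamma_k$ be the closed group generated by the quotients $w^{-1}w'$, where $w,w'$ are products of $k$ step unitaries with letters in $\mathcal A$. Then
$$\Gamma_k\subset\Gamma_{k+1},\qquad U(x)^{-1}\Gamma_kU(x)\subset\Gamma_{k+1}\quad(x\in\mathcal A).$$
The closure of $\bigcup_k\Gamma_k$ is again normal with abelian quotient, so it is $SU(d)$. The identity components of the $\Gamma_k$ stabilise to a connected normal subgroup, which is either trivial or $SU(d)$.

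If it were trivial, every $\Gamma_k$ would be finite. By Jordan's theorem, each would have an abelian normal subgroup of index at most some $j=j(d)$. All $j!$-th powers in $SU(d)$ would then commute, which is false. So $\Gamma_k=SU(d)$ for some $k$.

Finally, for an independent copy $\zeta'$ of $\zeta$,
$$\|F\|_2^2-\|\mathbb E\,F(\zeta^{-1}\cdot)\|_2^2=\tfrac12\,\mathbb E\|F(\zeta^{-1}\zeta'\,\cdot)-F\|_2^2.$$
The Bourgain–Gamburd theorem, applied to the quotients, gives (4.1). □

The entries are algebraic when the scales are integers, the weights are algebraic and $\mathcal A\subset(2\pi/P)\mathbb Z$ for a positive integer $P$. This is the sampling grid of [14, Remark 4.3]. If the step unitaries also generate a dense subgroup and $\sigma$ is pure, the classical trigonometric model that represents the output needs $\Theta(\tau^{2^n-1})$ states to be run recurrently, at every error in $(0,\varepsilon_O)$.

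## 8 Concluding remarks

The classical cost of a reset-gated map separates into two parts. The gate sets a resolution $\tau^{-1/2}$ at which a hidden variable must be stored. The dimension of that variable is the solution of the approximation problem (1.2), which does not involve the gate. Away from finitely many error levels, no classical memory improves on a mixture of discretised homogeneous spaces by more than a constant factor.

Three questions are left open. Theorem 5.1 does not in general decide the thresholds $\varepsilon=e_m(R)$, which include exact simulation with $R=1$. Finite alphabets without a spectral gap are not classified. Finally, the constants come from compactness arguments, so the value of $\tau$ at which the power law sets in, as a function of $n$ and $L$, is not determined.
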